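# ON THE DIVERGENCE OF THE CONTINUOUS ROBBINS–MONRO PROCEDURE UNDER UNBIASED MARKOV NOISE OF STATE-DEPENDENT INTENSITY

Claude

*Autonomous unpublished manuscript*

The continuous Robbins–Monro procedure for the root of a field $f$ on $R^n$ is studied when the measurement error is the output of a stable linear filter. The filter is driven by white noise whose intensity may grow linearly with the distance from the root. Kats /1/ proved convergence when $f$ has a Liapunov function of quadratic type and bounded derivatives. Under white noise alone the Liapunov function is enough /2/, so the bound on the derivatives looks like a technical one. We show that it cannot be dropped. There is a planar cubic field with $x'f(x)=-\|x\|^2$ for which the procedure, started late and far from the root, escapes to infinity with probability arbitrarily close to 1, although the error has zero mean. We then find how far the hypothesis can be relaxed. For gains of order $t^{-\gamma}$, $1/2<\gamma<1$, it can be replaced by

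$$\|\partial f/\partial x\|=o\big((\ln\|x\|)^{\gamma/(1-\gamma)}\ln\ln\|x\|\big)$$

and for $n\ge2$ the symbol $o$ cannot be changed to $O$. For fields with $x'f(x)\le-c\|x\|^2$ and unrestricted growth, convergence holds if the mean modulus of the relative error is less than $c$. This threshold is exact for every gain admitted in Theorem 3.1 of /1/, provided that $n\ge2$ and the Markov noise acts in one direction or in fewer than $n/2$ directions.

Later stability theorems for Markov noise /3–5/, and the Liapunov treatment of martingale noise in /6/, concern discrete time and assume linear growth or a global Lipschitz condition. In discrete time a rapidly growing field can cause divergence by overshooting, even without noise. The continuous procedure has no such defect. Stable systems that are destroyed by decaying disturbances /7/ or by additive white noise /8/ are known, but they cannot have a Liapunov function of the type used here. The idea that an asymmetric system can turn correlated noise into a drift comes from the theory of ratchets /9/. Our convergence proof uses three known devices: conditioning on an earlier instant (see, for example, /10/), convex comparison of stochastic integrals /11/, and the pathwise argument of /12/.

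**1. Statement of the problem.** We place the root at the origin and consider the system of Sect. 3 of /1/,

$$dx=a(t)[(f(x)+A\eta)\,dt+\sigma_1(t,x)\,d\xi_1],\qquad d\eta=B\eta\,dt+\sigma_2(t,x)\,d\xi_2\tag{1.1}$$

with nonrandom initial data $x(t_0)=x_0$, $\eta(t_0)=\eta_0$. Here $\xi_1,\xi_2$ are independent standard Wiener processes. We write $M$ for expectation, a prime for transposition, a subscript $x$ for differentiation, and $C$ for constants that may change from line to line. The following three conditions are assumed throughout.

1°. The field $f$ is continuously differentiable. There are a twice continuously differentiable function $v$ and constants $c_i>0$ such that

$$c_1\|x\|^2\le v\le c_2\|x\|^2,\quad v_x'f\le-c_3\|x\|^2,\quad\|v_x\|\le c_4\|x\|,\quad\|v_{xx}\|\le c_5$$

2°. The matrix $B$ is Hurwitz. The matrices $\sigma_i$ are continuous and locally Lipschitz in $x$. For a constant $K$ and a constant matrix $G$,

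$$\|\sigma_1\|^2\le K(1+\|x\|^2),\qquad\sigma_2\sigma_2'\le(1+\|x\|^2)\,GG'$$

3°. The gain $a(t)$, $t\ge0$, is positive, nonincreasing and continuously differentiable, with

$$s(t)=\int_0^ta(u)\,du\to\infty,\qquad\int_0^\infty a^2(u)\,du<\infty$$

In particular, $a(t)=O(t^{-1/2})$. The examples will also satisfy the remaining condition imposed on the gain in /1/.

4°. The number $D=\limsup_{t\to\infty}|\dot a|/a^2$ is finite.

Integration of the derivatives of $\ln a$ and $1/a$ shows that 4° implies

$$a(t+1)/a(t)\to1,\qquad1/a(t)\le e^{(D+o(1))s(t)},\qquad\liminf s(t)/\ln t>0\tag{1.2}$$

For the power gains

$$a(t)=\alpha(1+t)^{-\gamma},\qquad\alpha>0,\quad1/2<\gamma\le1\tag{1.3}$$

we have $D=0$ if $\gamma<1$ and $D=1/\alpha$ if $\gamma=1$. The simplest case of 1° is

$$x'f(x)\le-c\|x\|^2,\qquad c>0\tag{1.4}$$

in which $v=\|x\|^2$ and $c_1c_3/(c_2c_4)=c$.

Let $\zeta(t)$ be the stationary Gaussian solution of $d\zeta=B\zeta\,dt+G\,d\xi_2$. Put

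$$\mu(\tau)=M\|Ae^{B\tau}\zeta\|,\qquad\mu=\mu(0),\qquad\ell(r)=\max\{u'f_x(x)u:\ \|x\|\le r,\ \|u\|\le1\}$$

If $x$ is held far from the root and the noise has its greatest permitted intensity, the relative error $A\eta/\|x\|$ is approximately $A\zeta$. Thus $\mu$ is its mean modulus, and $\mu(\tau)$ is the mean modulus of its forecast a time $\tau$ ahead. The number $\ell(r)$ is a one-sided Lipschitz constant of $f$ in the ball of radius $r$.

We say that the procedure *converges* if $x(t)\to0$ with probability 1 for all $t_0,x_0,\eta_0$. We say that it *diverges at rate* $\rho>0$ if, for $\eta_0=0$ and suitable initial points $x_0=x_0(t_0)$,

$$P\{\|x(t)\|\ge e^{\rho s(t)}\ \text{for all}\ t\ge t_0\}\to1\qquad(t_0\to\infty)$$

Theorem 3.1 of /1/ asserts convergence under 1°–4° when the first and second derivatives of $f$ are bounded. We ask what can take the place of this last requirement.

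**2. Convergence for fields with unbounded derivatives.** We first establish the sufficient conditions against which the examples will be measured.

**Theorem 2.1.** Assume 1°–3°. Suppose that for some $\tau\ge0$

$$\mu(\tau)<\frac{c_1c_3}{c_2c_4}\tag{2.1}$$

$$a(t)\exp[\tau a(t)\,\ell(e^{bs(t)})]\to0\quad\text{for every }b>0\tag{2.2}$$

Then procedure (1.1) converges.

**Proof.** *Step 1: rough moment bounds.* Put $R=(1+v(x)/c_1)^{1/2}$. Then $1+\|x\|^2\le R^2$, $R_x'f\le0$, $\|R_x\|\le C$ and $\|R_{xx}\|\le C/R$. The drift of $R^4+\|\eta\|^4$ is at most $C(R^4+\|\eta\|^4)$. Hence the solution exists for all $t$ and has locally bounded fourth moments. By Itô's formula, for $u\le t$,

$$R(t)\le R(u)+C\int_u^t(a\|\eta\|+a^2R)\,dt+\int_u^taR_x'\sigma_1\,d\xi_1\tag{2.3}$$

Let $m_j(t)=\sup_{t_0\le u\le t}MR^j(u)\ge1$ and $m=m_2$. Variation of constants and the Burkholder and Minkowski inequalities give

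$$M\|\eta(t)\|^j\le Cm_j(t),\qquad j=2,4\tag{2.4}$$

Itô's formula for $R^4$ now gives $m_4(t)\le C+C\int_{t_0}^tam_4\,du$. From Gronwall's lemma, (2.3) and Burkholder's inequality we obtain

$$M\sup_{t\le u\le t+\tau}R^4(u)\le Ce^{Cs(t)}\tag{2.5}$$

*Step 2: the state can be predicted a time $\tau$ ahead.* Let $y(u)$, $u\ge t$, solve $\dot y=af(y)$ with $y(t)=x(t)$. Since $v(y)$ does not increase, $\|y(u)\|\le R(t)$. We claim that, as $t\to\infty$,

$$M\|x(t+\tau)-y(t+\tau)\|^2=o(m(t+\tau))\tag{2.6}$$

Let $\vartheta$ be the first instant $u\ge t$ at which $R(u)\ge e^{bs(t)}$, and write $\ell=\ell(e^{bs(t)})$. Before $\vartheta$ the drift of $\|x-y\|^2$ is at most

$$(2a(t)\ell+1)\|x-y\|^2+Ca^2(t)(\|\eta\|^2+R^2)$$

So the mean of $\|x-y\|^2$ at the instant $\min(\vartheta,t+\tau)$ is at most $Ca^2(t)e^{2\tau a(t)\ell}m(t+\tau)$. By (2.2) this is $o(m(t+\tau))$. The event $\{\vartheta\le t+\tau\}$ contributes to (2.6) at most $4e^{-2bs(t)}M\sup_{[t,t+\tau]}R^4$. By (2.5) this tends to zero when $b$ is large, which proves (2.6).

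The vector $y(t+\tau)$ is determined by the past up to time $t$. The conditional mean of $\eta(t+\tau)$ given this past is $e^{B\tau}\eta(t)$. With $H=Ae^{B\tau}$, it follows from (2.4), (2.6) and the bounds on $v_x$ and $v_{xx}$ that

$$M[v_x'(x(t+\tau))A\eta(t+\tau)]\le c_4M[R(t)\|H\eta(t)\|]+o(m(t+\tau))\tag{2.7}$$

*Step 3: comparison with Gaussian noise.* We show that

$$M[R(t)\|H\eta(t)\|]\le(\mu(\tau)+o(1))\,m(t)\tag{2.8}$$

Fix $T>0$. Put $R_0=R(t-T)$ and $\theta(u)=\min(1,R_0/R(u))$. By (2.3), $M((R(u)-R_0)^+)^2=o(m(t))$ uniformly in $u\in[t-T,t]$. Write

$$\eta(t)=e^{BT}\eta(t-T)+\int_{t-T}^te^{B(t-u)}(1-\theta)\sigma_2\,d\xi_2+I,\qquad I=\int_{t-T}^te^{B(t-u)}\theta\sigma_2\,d\xi_2$$

Since $\|(1-\theta)\sigma_2\|\le C(R-R_0)^+$, the middle term has mean square $o(m(t))$. Also $\theta^2\sigma_2\sigma_2'\le R_0^2GG'$. With a new independent Wiener process $\xi^*$ we can therefore define

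$$I^*=\int_{t-T}^te^{B(t-u)}(R_0^2GG'-\theta^2\sigma_2\sigma_2')^{1/2}\,d\xi^*$$

Given $\xi_1$ and $\xi_2$, the vector $I^*$ has zero mean. Given the past up to $t-T$, the vector $I+I^*$ is centred Gaussian, with covariance not exceeding that of $R_0\zeta$. By Jensen's inequality, the conditional mean of $\|HI\|$ given this past is at most $R_0\mu(\tau)$.

Using $R(t)\le R_0+(R(t)-R_0)^+$ and (2.4), we bound the left side of (2.8) by $(\mu(\tau)+C\|e^{BT}\|+o(1))m(t)$, where $C$ does not depend on $T$. Since $T$ is arbitrary, (2.8) follows.

*Step 4: boundedness and convergence.* Put $k_1=c_3/c_2$. By (2.1) we can choose $k_2$ with $c_4\mu(\tau)/c_1<k_2<k_1$. Itô's formula together with (2.7) and (2.8) gives, for all sufficiently large $u\le t$,

$$MR^2(t)-MR^2(u)\le\int_u^ta\,(k_1-k_1MR^2+k_2m)\,dt$$

The function $MR^2$ is continuous. If it were unbounded, there would be arbitrarily large $t$ with $MR^2(t)=m(t)>k_1/(k_1-k_2)$. Near such a $t$ the integrand is negative. Then $MR^2(u)>m(t)$ for some $u<t$, which is impossible. Hence $MR^2$ and $M\|\eta\|^2$ are bounded.

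Consequently $N(t)=\int_{t_0}^ta(A\eta\,du+\sigma_1\,d\xi_1)$ has a finite limit with probability 1. Indeed,

$$B\int_{t_0}^ta\eta\,du=a\eta\Big|_{t_0}^t-\int_{t_0}^t\dot a\eta\,du-\int_{t_0}^ta\sigma_2\,d\xi_2$$

The integrals with respect to $\xi_1$ and $\xi_2$ are martingales bounded in mean square, and $M\int|\dot a|\|\eta\|\,du<\infty$. Further, $a\eta\to0$ because $\sum_jM\sup_{[j,j+1]}\|a\eta\|^2\le C\sum_ja^2(j)<\infty$.

By Fatou's lemma, $\liminf\|x(t)\|<\infty$ with probability 1. Fix a realization with these properties and put $z=x+N(\infty)-N(t)$. Then $\dot z=af(z+o(1))$, and for some $V$ the inequality $v(z)<V$ holds at arbitrarily late instants. For any $\varepsilon\in(0,V)$ and all large $t$, we have $\dot v(z)\le-ac_3\varepsilon/(2c_2)$ on the compact set $\varepsilon\le v(z)\le V$. Since $s(t)\to\infty$, the point $z$ enters the set $v\le\varepsilon$ and stays there. Thus $x(t)\to0$. ∎

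For $1/2<\gamma<1$ and large $r$ put

$$L(r)=(\ln r)^{\gamma/(1-\gamma)}\ln\ln r$$

For the gain (1.3) and every $b>0$, direct substitution shows that

$$a(t)L(e^{bs(t)})/\ln(1/a(t))\quad\text{has a finite positive limit}\tag{2.9}$$

**Corollary 2.1.** Under 1°–3° the procedure converges in each of the following cases:

(a) $\mu<c_1c_3/(c_2c_4)$; in particular, (1.4) holds and $\mu<c$;

(b) $\ell(r)$ is bounded;

(c) the gain is (1.3) with $\gamma<1$, and $\ell(r)=o(L(r))$;

(d) the gain is (1.3) with $\gamma=1$, and $\ell(r)=O(r^\varepsilon)$ for every $\varepsilon>0$.

**Proof.** In case (a) take $\tau=0$. In the other cases (2.2) holds for every $\tau$; in case (c) this follows from (2.9). Since $\mu(\tau)\to0$ as $\tau\to\infty$, condition (2.1) holds for large $\tau$. ∎

**Note 2.1.** Case (b) contains Theorem 3.1 of /1/. Case (a) with $A=0$ shows that each field constructed below gives a convergent procedure under white noise alone, however large $K$ may be.

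**3. Divergence caused by rotation in one plane.** In our examples the field turns the vector $x$ towards the current error before the error has time to change. We first show that such steering leads to divergence.

Let $x=(p,q)$ be an orthogonal decomposition, in which $q$ may be absent. Let $f_p$ and $A_p$ be the $p$-components of $f$ and $A$. We consider smooth fields satisfying (1.4), with

$$p'f_p(x)=-c\|p\|^2,\qquad\sigma_1=0,\qquad\sigma_2=\|p\|G\tag{3.1}$$

Conditions 1° and 2° then hold. While $p\ne0$, the variables $r=\|p\|$, $e=p/r$, $\omega=\eta/r$ satisfy

$$\frac{d\ln r}{dt}=a(e'A_p\omega-c),\qquad d\omega=B\omega\,dt+G\,d\xi_2-\omega\,d\ln r\tag{3.2}$$

Let $S$ be a linear map into the space of the vectors $p$, such that $S\zeta\ne0$ with probability 1. Put

$$E(\omega)=S\omega/\|S\omega\|,\qquad\nu=M[E(\zeta)'A_p\zeta]$$

Given $\delta>0$, we call a time interval *quiet* if, for all $t,u$ in it,

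$$\|A_p\omega(t)\|\le1/\delta,\qquad\|S\omega(t)\|\ge\delta,\qquad\|S\omega(t)-S\omega(u)\|\le\delta^2\tag{3.3}$$

**Lemma 3.1.** Let $0<\rho<\nu-c$. There are $\delta,h\in(0,1/2)$, independent of $f$, for which the following is true. Suppose that $\eta_0=0$ and $r(t_0)\ge e^{\nu s(t_0)}$, and that for all $t_0$ beyond a nonrandom bound the solution has this property:

(T) If $t_1\ge t_0$, the inequalities $r(t)\ge e^{\rho s(t)}$ and $\|\omega(t)\|\le\ln t$ hold on $[t_0,t_1+h]$, and $[t_1,t_1+h]$ is quiet, then $\|e-E(\omega)\|\le6\delta$ on $[t_1,t_1+h]$ outside a set of measure at most $\delta h$.

Then the procedure diverges at rate $\rho$.

**Proof.** Let $\Delta_j=[jh,(j+1)h]$ and $Z_j=\max_{\Delta_j}\|A_p\zeta\|$. Put $\chi_j=0$ if $\zeta$ satisfies (3.3) on $\Delta_j$ with the stricter bounds $1/(2\delta)$, $2\delta$, $\delta^2/2$. Otherwise put $\chi_j=1$. The sequence

$$Y_j=\frac1h\int_{\Delta_j}E(\zeta)'A_p\zeta\,dt-(9\delta+2\chi_j)Z_j-\delta-c$$

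is stationary and ergodic. The second moment of $Z_0$ is bounded for $h\le1$. By continuity of $\zeta$, we have $P\{\chi_0=1\}\to0$ when first $h\to0$ and then $\delta\to0$. We can therefore fix $\delta$ and $h$ so that $\rho_1=MY_0$ lies in $(\rho,\nu)$. Since $a$ is nonincreasing, the ergodic theorem and summation by parts give, with probability 1,

$$h\sum_{jh\le t}a(jh)Y_j=(\rho_1+o(1))\,s(t)\tag{3.4}$$

Also $\|\zeta(t)\|=O(\sqrt{\ln t})$ with probability 1, by the Gaussian tail bound for the maximum over a unit interval and the Borel–Cantelli lemma.

Fix a realization of $\zeta$ with these two properties. Let $\vartheta$ be the first instant at which $r=e^{\rho s}$. Below, $o(1)$ denotes quantities that tend to zero as $t_0\to\infty$, uniformly in $t\in[t_0,\vartheta]$, with bounds determined by this realization. From (3.2),

$$\omega(t)-\zeta(t)=-e^{B(t-t_0)}\zeta(t_0)-\int_{t_0}^te^{B(t-u)}\omega\,d\ln r$$

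As long as $\|\omega(u)\|\le\ln u$, the norm of the integral is at most $C\sup_{u\ge t_0}a(u)\ln^2u=o(1)$. It follows that $\|\omega(t)\|=O(\sqrt{\ln t})$. For large $t_0$ the bound $\|\omega\|\le\ln t$ therefore persists up to $\vartheta$. Moreover, $\omega-\zeta=o(1)$ for $t\ge t_0+\ln t_0$.

Let $t_0$ be large and consider $\Delta_j\subset[t_0+\ln t_0,\vartheta]$. On this interval $\|A_p(\omega-\zeta)\|\le\delta$. If $\chi_j=0$, then $\Delta_j$ is quiet and $\|E(\omega)-E(\zeta)\|\le\delta$ on it. By (T), the average of $\|e-E(\zeta)\|$ over $\Delta_j$ is then at most $9\delta$. If $\chi_j=1$, this average is at most 2. In both cases

$$\int_{\Delta_j}(e'A_p\omega-c)\,dt\ge hY_j$$

We now integrate the first equation in (3.2). Replacing $a(t)$ by $a(jh)$ on each $\Delta_j$ causes a total error $o(1)$, because the series $\sum_{j\ge1}(a(jh)-a(jh+h))\ln j$ converges. The initial segment of length $\ln t_0$ and the incomplete intervals also contribute $o(1)$. By (3.4), for $t\le\vartheta$,

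$$\ln r(t)\ge\nu s(t_0)+\rho_1(s(t)-s(t_0))-o(1)s(t)\ge(\rho_1-o(1))\,s(t)$$

Since $\rho_1>\rho$, we have $\vartheta=\infty$ as soon as $t_0$ exceeds a finite bound determined by $\zeta$. The probability of this tends to 1 as $t_0\to\infty$. ∎

Let $d_1\ge\dots\ge d_n\ge0$ be the standard deviations of $A\zeta$ along its principal axes, and put

$$\nu_*=\sqrt{2/\pi}\,(d_1-d_n)$$

If $n\ge2$ and $\operatorname{rank}A=1$, then $\nu_*=\mu$.

**Theorem 3.1.** Let $n\ge2$, let the gain satisfy 3° and 4°, and let $0<\rho<\nu_*-c$. There is an infinitely differentiable field with $x'f(x)=-c\|x\|^2$ for which the procedure, with intensities of the form (3.1), diverges at rate $\rho$. The field can be chosen in any one of the following ways:

(a) as a polynomial of degree $2k+1$, for any integer $k>D/\rho$; in particular, as a cubic if the gain is (1.3) with $\gamma<1$;

(b) with $\|f_x\|=O(L(\|x\|))$, if the gain is (1.3) with $\gamma<1$;

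(c) with $\|f_x\|=O(\|x\|^\varepsilon)$, if the gain is (1.3) with $\gamma=1$ and $1/(\alpha\rho)<\varepsilon<1$.

**Proof.** *The coordinates.* Let $u_1,u_n$ be unit vectors along the first and last principal axes. Choose orthonormal coordinates whose first two axes are $u_1\cos\beta+u_n\sin\beta$ and $-u_1\sin\beta+u_n\cos\beta$, where $0<\beta<\pi/2$. Put

$$p=(x_1,x_2)=r(\cos\varphi,\sin\varphi),\qquad A_p\omega=(w_1,w_2),\qquad S\omega=(-w_2,0)$$

Gaussian regression gives

$$\nu=\sqrt{\frac2\pi}\;\frac{(d_1^2-d_n^2)\sin\beta\cos\beta}{(d_1^2\sin^2\beta+d_n^2\cos^2\beta)^{1/2}}$$

If $d_n>0$, this equals $\nu_*$ at $\tan^2\beta=d_n/d_1$. If $d_n=0$, it tends to $\nu_*$ as $\beta\to0$. Fix $\beta$ so that $\nu>c+\rho$. Take $\delta$ and $h$ from Lemma 3.1, and put $\Lambda=13/(\delta h)$.

*The field.* Let

$$f(x)=-cx+\Omega(x_1,x_2)\,(-x_2,x_1,0,\dots,0)'\tag{3.5}$$

where $\Omega\ge0$ is smooth and $\Omega(x_1,0)=0$. Suppose that for some nondecreasing function $\lambda$

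$$\Omega\ge\lambda(r)|\sin\varphi|-\delta/2\quad\text{for large }r,\qquad a(t)\lambda(e^{\rho s(t)})\ge\Lambda\ln\frac1{a(t)}\quad\text{for large }t\tag{3.6}$$

We verify (T). The angle obeys

$$\dot\varphi=a\,(\Omega+w_2\cos\varphi-w_1\sin\varphi)$$

On a quiet interval $|w_1|\le1/\delta$ and $|w_2|\ge\delta$. We treat the case $w_2\le-\delta$, in which $E(\omega)$ is the direction $\varphi=0$. The other case follows on replacing $\varphi$ by $\varphi+\pi$.

Put $\varphi_0=\delta^2/4$. For $|\varphi-\pi|\le\varphi_0$ we have $w_2\cos\varphi-w_1\sin\varphi\ge\delta/2$. For $|\sin\varphi|\ge\sin\varphi_0$, conditions (3.6) make $\Omega$ as large as we please when $t_0$ is large. Hence

$$\dot\varphi\ge a(\Omega+\delta)/2\quad\text{on the arc}\quad\varphi_0\le\varphi\le2\pi-\varphi_0\tag{3.7}$$

On the other hand, $\dot\varphi=aw_2<0$ at multiples of $2\pi$. The point can thus move along the arc (3.7) only forwards, and it cannot pass the direction $\varphi=0$ forwards. It therefore traverses the arc at most once during the quiet interval. Off the arc, $\|e-E(\omega)\|\le\varphi_0<6\delta$.

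It remains to bound the time spent on the arc. By (1.2), $a(t_1)/2\le a\le a(t_1)$ on the interval. By (3.6) and (3.7),

$$\dot\varphi\ge b_1|\sin\varphi|+b_2,\qquad b_1=\frac\Lambda2\ln\frac1{a(t_1)},\quad b_2=\frac{\delta a(t_1)}8$$

The time on the arc is consequently at most

$$\int_0^{2\pi}\frac{d\varphi}{b_1|\sin\varphi|+b_2}\le\frac{2\pi}{b_1}\ln\Big(1+\frac{b_1}{b_2}\Big)\longrightarrow\frac{4\pi}\Lambda<\delta h\qquad(t_1\to\infty)$$

This proves (T) for any initial point with $r(t_0)\ge e^{\nu s(t_0)}$, and Lemma 3.1 applies.

*The choice of $\Omega$.* For (a) take $\Omega=x_2^2(x_1^2+x_2^2)^{k-1}=r^{2k}\sin^2\varphi$ and $\lambda=r^\kappa$, where $D/\rho<\kappa<k$. The first condition in (3.6) follows from $\Omega\ge\lambda|\sin\varphi|-\lambda^2r^{-2k}/4$. The second follows from (1.2).

For (b) and (c) take

$$\Omega=2\lambda(r)\,\frac{\sqrt{1+x_2^2}-1}{\sqrt{1+r^2}}$$

Here $\lambda\ge1$ is smooth, nondecreasing and constant near zero. For large $r$ it equals $\Lambda_1L(r)$ in case (b) and $r^\varepsilon$ in case (c). For $r\ge1$ we have $\Omega\ge\lambda|\sin\varphi|-\lambda/r$, which gives the first condition in (3.6). The second holds in case (b) by (2.9) if $\Lambda_1$ is large, and in case (c) because $\varepsilon\rho\alpha>1$. Finally, differentiation of (3.5) gives $\|f_x\|\le C(\lambda+r\,d\lambda/dr)\le C\lambda(r)$. ∎

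Parts (b) and (c) show that the growth conditions in parts (c) and (d) of Corollary 2.1 are best possible.

**Note 3.1.** An explicit instance, with scalar $\eta$, is

$$\dot x_1=a(t)(-x_1-x_2^3+\eta),\qquad\dot x_2=a(t)(-x_2+x_1x_2^2-\eta),\qquad d\eta=-\eta\,dt+4\|x\|\,d\xi$$

In these coordinates $c=1$ and $\nu=M|\zeta|=4/\sqrt\pi>2$. The proof therefore applies with $k=1$ to every gain $a=(1+t)^{-\gamma}$, $1/2<\gamma\le1$. Although $M\eta(t)=0$ for all $t$ when $\eta_0=0$, the noise acts on $\|x\|$ essentially through $|\eta|$.

**Note 3.2.** Within the class 1°, anisotropy of the noise is not essential. Let $n\ge2$ and let $A\zeta$ be any nonzero Gaussian vector. Choose an invertible matrix $Q$ for which $QA\zeta$ is anisotropic, multiply $G$ by a large constant, and apply Theorem 3.1 to the variable $Qx$. The resulting field satisfies 1° with $v=\|Qx\|^2$.

**Note 3.3.** The factor $\ln\ln r$ reflects the time needed to amplify an angular displacement of order $a$ to order 1. It disappears if the field itself is restricted instead of its derivative. For the gain (1.3) with $\gamma<1$, the condition

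$$\|f(x)\|=o\big(\|x\|(\ln\|x\|)^{\gamma/(1-\gamma)}\big)$$

together with 1° and 2° ensures convergence, and for $n\ge2$ it cannot be weakened to $O$.

For the first assertion take $y(u)\equiv x(t)$ in Step 2 of Theorem 2.1. Before $\vartheta$ we have $a\|f(x)\|=o(1)R$, so (2.6) holds for every $\tau$. The rest of that proof is unchanged.

For the second assertion use (3.5) with $\Omega=\lambda(r)x_2^2/(1+x_2^2)$, where $\lambda=\Lambda_1(\ln r)^{\gamma/(1-\gamma)}$ for large $r$. Inequality (3.7) still holds, and $\Omega\ge\lambda/2$ wherever $|\sin\varphi|\ge e^{-\rho s(t_1)}$. The time on the arc is then at most $C/\Lambda_1+Ce^{-\rho s(t_1)}/a(t_1)$. This is less than $\delta h$ for large $\Lambda_1$ and $t_0$.

**4. The exact bound on the noise for fields of arbitrary growth.** Theorem 3.1 shows that the condition $\mu<c$ is exact when the noise acts in one direction. For noise of higher rank we use some of the coordinates to measure the error, and turn the others towards the measured value.

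**Theorem 4.1.** Let the gain satisfy 3° and 4°. Suppose that either $n\ge2$ and $\operatorname{rank}A=1$, or $n\ge2\operatorname{rank}A+1$.

If $\mu<c$, the procedure converges for every continuously differentiable field satisfying (1.4) and all intensities satisfying 2°.

If $\mu>c$, then for every $\rho\in(0,\mu-c)$ there is a polynomial field satisfying (1.4) for which the procedure, with intensities of the form (3.1), diverges at rate $\rho$.

**Proof.** In view of Corollary 2.1(a) and Theorem 3.1(a), only the case $\mu>c$, $n\ge2n_0+1$ remains, where $n_0=\operatorname{rank}A$. Choose $\beta\in(0,\pi/2)$ with $\mu\cos\beta>c+\rho$. There are orthonormal coordinates $x=(p_1,p_2,q_1,q_2)$, with $p_1$ scalar and $p_2,q_1\in R^{n_0}$, in which

$$A\eta=(0,\ U\eta\cos\beta,\ U\eta\sin\beta,\ 0),\qquad\|U\eta\|=\|A\eta\|$$

Put $p=(p_1,p_2)$, $q=(q_1,q_2)$, $w=U\omega\sin\beta$ and $S\omega=(0,w)$. Then $\nu=\mu\cos\beta$. Take an integer $k$ with $2k\rho>D$, put $\lambda=r^{2k}$, and define

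$$F=(0,\ \lambda p_1q_1-p_2),\qquad f_p=-cp+r^{2k-2}\big(r^2F-(p'F)p\big),\qquad f_q=-(c+\lambda)q$$

This field is polynomial and satisfies (1.4) and (3.1). We start at the point $(e^{\nu s(t_0)},0,0,0)$ and verify (T), with $\delta$ and $h$ taken from Lemma 3.1.

The right side of the equation for $p_1$ is a multiple of $p_1$, so $p_1$ stays positive. Introduce the variables

$$z=\lambda q_1/r,\qquad y=p_2/(rp_1)$$

which vanish at $t_0$. The vector $p$ is a positive multiple of $(1/r,y)$, and $1/p_1\le1+\|y\|$ when $r\ge1$. Differentiation gives

$$\dot z=a\lambda(w-z)+\Big((2k-1)\frac{d\ln r}{dt}-ac\Big)z,\qquad\dot y=a\lambda(z-y)-y\frac{d\ln r}{dt}+\frac{a\cos\beta}{p_1}U\omega$$

Under the hypotheses of (T) these equations take the form

$$\dot z=a\lambda(w-z+\varepsilon_1),\qquad\dot y=a\lambda(z-y+\varepsilon_2)\tag{4.1}$$

$$\|\varepsilon_1\|\le C\lambda^{-1}\|z\|\ln t,\qquad\|\varepsilon_2\|\le C\lambda^{-1}(1+\|y\|)\ln t$$

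By (1.2) and the choice of $k$, we have $a\lambda\ge t^\kappa$ for some $\kappa>0$ when $t_0$ is large. Hence $\|z\|$ decreases whenever it exceeds $2\|w\|$, and $\|y\|$ decreases whenever it exceeds $2\|z\|+1$. Since $\|w\|\le C\ln t$, we get $\|z\|+\|y\|\le C\ln t$. Thus $\varepsilon_1$ and $\varepsilon_2$ tend to zero uniformly as $t_0\to\infty$.

On the quiet interval, $\|w-w(t_1)\|\le\delta^2$. Each equation in (4.1) reduces an initial deviation by at least the factor $\exp(-t_1^\kappa\delta h/2)$ in time $\delta h/2$. Therefore $\|z-w(t_1)\|\le\delta^2+o(1)$ from the instant $t_1+\delta h/2$ on, and $\|y-w(t_1)\|\le\delta^2+o(1)$ from the instant $t_1+\delta h$ on.

For large $t_0$ it follows that $\|(1/r,y)-S\omega\|\le3\delta^2$ on $[t_1+\delta h,t_1+h]$. Since $\|S\omega\|\ge\delta$, normalizing both vectors gives $\|e-E(\omega)\|\le6\delta$. This is (T), and Lemma 3.1 completes the proof. ∎

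**Note 4.1.** Condition (2.17) of /1/ requires the stationary mean of the relative size of an internal perturbation to be less than the stability margin. It is exact there because the perturbation may be biased. Theorem 4.1 shows that a condition of the same kind governs unbiased additive Markov noise, once the growth of the field is unrestricted.

We have not decided the boundary case $\mu=c$. For the ranks of $A$ excluded from Theorem 4.1, with $n\ge2$, our results give convergence when $\mu<c$ and a divergent example when $\nu_*>c$. The intermediate values of $c$ remain open.
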